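# Market clearing equilibria in electronic markets beyond submodular buyers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study price competition among sellers who each hold $m$ copies of a distinct item and face $m$ buyers with known valuations. Borodin and Rakheja characterized when a market clearing pure Nash equilibrium exists, provided that every buyer is submodular. We extend their theorem to complementary items. We give a necessary and sufficient condition, testable in polynomial time, for markets in which submodular buyers are joined by any number of buyers sharing one supermodular valuation. With two different supermodular buyers the question is NP-hard. For arbitrary monotone valuations we give a sufficient condition with optimal constants. It is also necessary when the buyers are submodular over common blocks of perfect complements. For gross substitutes buyers with positive net marginal values, we find the weakest seller-by-seller condition on these values that guarantees a unique pure equilibrium which clears the market. Finally, for submodular buyers and no production costs, every mixed or coarse correlated equilibrium achieves at least a $1/(H_m+2.41)$ fraction of the optimal welfare, where $H_m$ is the $m$th harmonic number.

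## 1 Introduction

When will competing sellers choose to serve every customer? An online seller with ample stock can post a low price and sell to everyone, or a high price and sell to a few. The better choice depends on what the other sellers charge, since buyers value items in combination. Some items replace one another, and others are useful only together.

We work in the full information pricing game of Babaioff, Nisan and Paes Leme [4]. Each seller posts a price for one item, and each buyer takes a bundle of maximum utility. With one buyer and no costs, they show that every monotone valuation admits a pure equilibrium in which all items are sold. With several buyers this can fail. Borodin and Rakheja [6] determine exactly when such a *market clearing* equilibrium exists, if supply is unlimited and all buyers are submodular.

Submodularity leaves a single candidate pricing, which can be tested one seller at a time. With complements there may be a continuum of candidates, and whether the sellers are content depends on how they divide a joint surplus. Our main contribution is to extend the characterization to markets of this kind, and to identify a point at which it becomes intractable. We also sharpen the accompanying results of [6] on uniqueness and welfare.

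## 2 Related results

The closest work is [6]. Besides the characterization, it proves that the pure equilibrium is unique when the condition holds strictly and all buyers but one are additive. It also bounds the pure price of anarchy by $H_m=\sum_{r\le m}1/r$ for submodular buyers and no costs, with a proof credited to Nisarg Shah. Babaioff et al. [4] identify the market clearing equilibria for one buyer with the maximal points of a polytope, and we start from that description. They leave open the price of anarchy of mixed equilibria when the buyer's valuation is uncertain, a model that includes multiple buyers.

Price competition between complements goes back to Cournot. Babaioff, Blumrosen and Nisan study buyers who each want a pair of items [1], and two sellers of perfect complements facing a discrete demand curve [2]. In [2], an equilibrium remains one when its total price is split equally. We carry the idea of equal splitting over to overlapping sets of complements by means of progressive filling, the standard procedure for max-min fairness [5]. Other extensions of the game allow several items per seller [13], or commitment and lotteries [3]. These do not address the conditions studied here.

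## 3 Preliminaries and Summary of Results

The sellers are $N=[n]$ and the buyers are $M=[m]$. Seller $i$ has $m$ copies of item $i$, pays $c_i\ge0$ for each copy sold, and posts a price $p_i\ge0$. Buyer $j$ has a normalized monotone valuation $v_j:2^N\to\mathbb R_+$.

We describe a pricing by its *margins* $x_i=p_i-c_i$, and we use the net valuations $w_j(S)=v_j(S)-c(S)$. Here $c(S)=\sum_{i\in S}c_i$, and likewise for other vectors. We write $S+i$ and $S-i$ for adding and removing an item, and $w(i\mid S)=w(S+i)-w(S)$.

A set is *demanded* by buyer $j$ if it maximizes $w_j(S)-x(S)$. As in [6], the buyer purchases a demanded set $S_j$ of largest cardinality. Seller $i$ earns $x_i$ per customer. A pricing is a pure Nash equilibrium (PNE) if no seller gains by changing her price. It is *market clearing* if $S_j=N$ for all $j$. Its welfare is $\sum_jw_j(S_j)$.

The *net marginal values* of sets and of items are
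$$g_j(T)=w_j(N)-w_j(N\setminus T),\qquad b_{j,i}=g_j(\{i\}).$$
For a vector $y$ with $r$th largest entry $y^{(r)}$, let
$$\operatorname{Rev}(y)=\max\{0,\ \max_r r\,y^{(r)}\}.$$
This does not decrease when entries are raised or appended. The main theorem of [6] says that, for submodular buyers, a market clearing PNE exists if and only if
$$\operatorname{Rev}(b_{1,i},\dots,b_{m,i})\le m\min_j b_{j,i}\qquad\text{for all } i\in N. \tag{1}$$

The *threshold* of buyer $j$ for item $i$, which does not depend on $x_i$, is
$$t_{j,i}=\max_{S\subseteq N-i}\big[w_j(S+i)-x(S)\big]-\max_{S\subseteq N-i}\big[w_j(S)-x(S)\big].$$
We write $t_i=(t_{1,i},\dots,t_{m,i})$.

**Observation 1.**

(a) *Some set demanded by $j$ contains $i$ if and only if $x_i\le t_{j,i}$, and some demanded set omits $i$ if and only if $x_i\ge t_{j,i}$.*

(b) *A pricing is a PNE if and only if each seller $i$ earns at least $\operatorname{Rev}(t_i)$.*

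(c) *If $j$ demands $S$ and $i\notin S$, then $t_{j,i}\ge w_j(i\mid S)$.*

(d) *If $v_j$ is submodular, then $b_{j,i}\le t_{j,i}\le w_j(\{i\})$.*

*Proof.* The best utility with $i$ minus the best utility without $i$ is $t_{j,i}-x_i$, which gives (a). Hence any margin below $t_i^{(r)}$ attracts at least $r$ buyers, and a margin that attracts $r\geq 1$ buyers is at most $t_i^{(r)}$. Margin zero earns zero. So the supremum of the profits available to seller $i$ is $\operatorname{Rev}(t_i)$, which gives (b). In (c), $S$ attains the second maximum and is a candidate in the first. Part (d) follows from $b_{j,i}\le w_j(i\mid S)\le w_j(\{i\})$ for $S\subseteq N-i$. ∎

Call $x$ *feasible* if $x(T)\le g_j(T)$ for all $j$ and $T$. For feasible $x$, define the *slack*
$$s_{j,i}=\min_{T\ni i}\big[g_j(T)-x(T)\big]\ge0 .$$
A feasible $x$ is *maximal* if no coordinate can be raised, that is, if $\min_js_{j,i}=0$ for all $i$.

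**Lemma 2.** *A pricing is market clearing if and only if it is feasible, and then $t_{j,i}=x_i+s_{j,i}$. A feasible pricing is a PNE if and only if*
$$\operatorname{Rev}(x_i+s_{1,i},\dots,x_i+s_{m,i})\le mx_i\qquad\text{for all }i. \tag{2}$$
*Every market clearing PNE is nonnegative and maximal.*

*Proof.* Feasibility says that every buyer weakly prefers $N$ to each $N\setminus T$, and ties favor $N$. The best utility with $i$ then exceeds the best utility without $i$ by $s_{j,i}$. Now (2) is Observation 1(b). Since $\operatorname{Rev}\ge0$, it gives $x_i\ge0$. The term $r=m$ gives $\min_js_{j,i}=0$. ∎

### 3.1 Summary of results

Section 4 contains our main characterization (Theorem 4). It covers submodular buyers together with buyers who share an arbitrary supermodular valuation, and has the main theorem of [6] as a special case. Two different supermodular buyers make the problem NP-hard (Theorem 9). Section 5 gives a second generalization of (1), which is sufficient for all monotone valuations and necessary for buyers who are submodular over common blocks (Theorem 10).

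Section 6 concerns uniqueness when net marginal values are positive. For two submodular buyers, the strict form of (1) gives uniqueness with at most four sellers (Theorem 12). This corrects an example in [6]. With five sellers and two or more submodular buyers, no condition on the $b_{j,i}$ rules out equilibria that fail to clear the market (Theorem 13). For gross substitutes buyers such conditions do exist, and we find the weakest one that can be checked seller by seller (Theorem 14).

Section 7 bounds the price of anarchy of mixed and coarse correlated equilibria by $H_m+2.41$, for submodular buyers with nonnegative net marginal values (Theorem 16).

We first show that one buyer with complements makes (1) neither sufficient nor necessary.

**Example 3.** Let $m=n=2$ with no costs. Buyer 1 is additive and buyer 2 values only the pair.

Suppose buyer 1 has values $(3,3)$ and buyer 2 values the pair at $2$. Then (1) holds. Each seller can earn $3$ from buyer 1 alone, so she serves both buyers only at a price of at least $3/2$. Buyer 2 refuses such prices, and there is no market clearing PNE.

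Suppose instead that buyer 1 has values $(1,4)$ and buyer 2 values the pair at $4$. Then (1) fails for item 1. Yet the prices $(1,3)$ clear the market and give $t_1=(1,1)$ and $t_2=(4,3)$, so they form a PNE.

## 4 Characterization of Market Clearing Equilibrium with Submodular and Supermodular Buyers

Let $1\le k\le m$. Suppose that buyers $1,\dots,k$ have arbitrary submodular valuations and that the other $m-k$ buyers share one supermodular valuation. Define
$$a_i=\min_{j\le k}b_{j,i},\qquad \ell_i=\frac1m\operatorname{Rev}(b_{1,i},\dots,b_{k,i}).$$
If $k<m$, define also
$$\varphi(T)=g_m(T)-a(T),\qquad \sigma_i=\min_{T\ni i}\varphi(T)-\min_{T\subseteq N}\varphi(T).$$

**Theorem 4.** *In such a market, a market clearing PNE exists if and only if both of the following hold, where (ii) is omitted if $k=m$.*

(i) *For every $i\in N$,*
$$\operatorname{Rev}\big(b_{1,i},\dots,b_{k,i},\underbrace{a_i+\sigma_i,\dots,a_i+\sigma_i}_{m-k}\big)\le ma_i .$$

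(ii) *For every $T\subseteq N$, $\ \ell(T)\le g_m(T)$.*

*When they hold, the market clearing PNE are exactly the maximal feasible vectors $x\ge\ell$. Given rational data and value oracles, the conditions can be tested and such an equilibrium found in polynomial time.*

For $k=m$, condition (i) is (1), and the only maximal feasible vector is $a$. We prove the theorem through an observation and three lemmas. The key fact is that the supermodular buyers have the same slack at every maximal pricing.

**Observation 5.** *The feasibility constraints of a submodular buyer $j$ are equivalent to $x_i\le b_{j,i}$ for all $i$. When they hold, $s_{j,i}=b_{j,i}-x_i$.*

*Proof.* Submodularity gives $g_j(T)-x(T)\ge\sum_{i\in T}(b_{j,i}-x_i)$, with equality for singletons. ∎

Together with Lemma 2, this settles the case $k=m$. Assume from now on that $k<m$. Since $v_m$ is supermodular, $g_m$ is submodular. The next proof uses the standard uncrossing of tight sets for submodular functions [7].

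**Lemma 6.** *If $x$ is feasible and maximal, then $s_{m,i}=\sigma_i$ for all $i$, and $x_i=a_i$ whenever $\sigma_i>0$.*

*Proof.* The function $h(T)=g_m(T)-x(T)$ is submodular and nonnegative, and $h(\emptyset)=0$. Its zeros are therefore closed under union. Let $Z$ be the largest zero. For every $T$,
$$h(T\cup Z)\le h(T)+h(Z)-h(T\cap Z)\le h(T).$$
So the minimum defining $s_{m,i}$ is attained at a superset of $Z$.

If $i\notin Z$, then $s_{m,i}>0$, and maximality and Observation 5 force $x_i=a_i$. Thus $a-x$ is nonnegative and vanishes outside $Z$. Put $\delta=a(Z)-x(Z)$. Then
$$\varphi(T)=h(T)-\big(a(T)-x(T)\big)\ge h(T)-\delta,$$
with equality when $T\supseteq Z$. It follows that $\min_T\varphi(T)=-\delta$ and $\min_{T\ni i}\varphi(T)=s_{m,i}-\delta$. Hence $\sigma_i=s_{m,i}$. If this is positive, then $i\notin Z$ and $x_i=a_i$. ∎

Consequently, at every maximal feasible $x$,
$$t_i=(b_{1,i},\dots,b_{k,i},\,x_i+\sigma_i,\dots,x_i+\sigma_i). \tag{3}$$
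We begin with necessity.

**Lemma 7.** *If $x$ is a market clearing PNE, then $x\ge\ell$ and conditions (i) and (ii) hold.*

*Proof.* By Lemma 2, $x$ is feasible and maximal. By (3), $m\ell_i\le\operatorname{Rev}(t_i)\le mx_i$. So $0\le\ell\le x\le a$, and (ii) follows from the feasibility of $x$.

If $\sigma_i>0$, then $x_i=a_i$, and (i) is the inequality $\operatorname{Rev}(t_i)\le mx_i$. If $\sigma_i=0$, the last $m-k$ entries in (i) equal $a_i$ and are the smallest. The left side of (i) is then $\max\{m\ell_i,ma_i\}=ma_i$. ∎

We turn to sufficiency.

**Lemma 8.** *If (i) and (ii) hold, then a maximal feasible $x\ge\ell$ exists, and every such $x$ is a market clearing PNE.*

*Proof.* Condition (i) gives $\ell\le a$, so $\ell$ is feasible by (ii) and Observation 5. Starting from $\ell$, raise each coordinate in turn as far as feasibility allows. The result is maximal.

Now take any maximal feasible $x\ge\ell$. If $\sigma_i>0$, then $x_i=a_i$, and (3) and (i) give $\operatorname{Rev}(t_i)\le mx_i$. If $\sigma_i=0$, then $0\le x_i\le a_i$ and (3) give $\operatorname{Rev}(t_i)=\max\{m\ell_i,mx_i\}=mx_i$. Lemma 2 applies. ∎

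Computing the $\sigma_i$, testing (ii) and raising the coordinates require $O(n)$ submodular minimizations. Each takes polynomial time with a value oracle [9]. This completes the proof of Theorem 4.

Unless P = NP, no efficient test of this kind extends to two supermodular valuations. The same is true for XOS valuations, which are the maxima of nonnegative additive functions. The proof is in Appendix A.

**Theorem 9.** *Deciding whether a market clearing PNE exists is NP-hard for two supermodular buyers, and also for two XOS buyers. This holds with no costs and with valuations that can be evaluated in polynomial time.*

## 5 The Case of Arbitrary Monotone Valuations

Let $g^{(r)}(T)$ be the $r$th largest of $g_1(T),\dots,g_m(T)$, and let $g(T)=\min_jg_j(T)$. Call a nonempty set $T$ *essential* if
$$g(T)<g(A)+g(T\setminus A)\qquad\text{for all }\emptyset\ne A\subsetneq T.$$
Singletons are always essential. We consider the condition
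$$g(T)\ge0\quad\text{and}\quad g^{(r)}(T)\le\Big(1+\frac{m-r}{r\,|T|}\Big)g(T)\quad\text{for all }r\in[m]. \tag{4}$$

The buyers are *submodular over common blocks* if $N$ has a partition into blocks such that each $v_j(S)$ is a monotone submodular function of the set of blocks contained in $S$. A block is thus a product whose components come from different sellers.

**Theorem 10.**

(a) *For arbitrary monotone valuations, if every essential set satisfies (4), then a market clearing PNE exists.*

(b) *If the buyers are submodular over common blocks, the converse holds as well. In that case a market clearing PNE exists if and only if every block satisfies (4).*

(c) *Suppose $z\in\mathbb R^m$ violates (4) when taken as the marginal values of a set of size $n$. Then there is a market with $n$ sellers and $g_j(N)=z_j$ for all $j$ that has no market clearing PNE, although every nonempty proper subset of $N$ satisfies (4).*

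For submodular buyers the blocks are singletons, and (4) becomes (1). Part (c) shows that no constant in (4) can be increased, for any set size or any $r<m$.

*Proof.* (a) If $x(T)\le g(T)$ for all essential $T$, then $x$ is feasible. This follows by induction on $|T|$, because any other nonempty $T$ has a split with $g(T)\ge g(A)+g(T\setminus A)$.

Start from $x=0$, which is feasible by (4), with all sellers active. Raise the margins of the active sellers at a common rate until some essential set $T$ containing an active seller has $x(T)=g(T)$. This must happen, possibly at once, since singletons are essential. Deactivate the active members of $T$, and repeat until no seller is active. The final $x$ is feasible.

Fix a seller $i$ and let $T$ be the set that deactivated her. At that moment she had the largest margin in $T$, and no margin in $T$ changed afterwards. Hence $x_i\ge g(T)/|T|$. Also $s_{j,i}\le g_j(T)-g(T)$ for every $j$. By (4),
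$$t_i^{(r)}\le x_i+g^{(r)}(T)-g(T)\le x_i+\frac{m-r}{r}\cdot\frac{g(T)}{|T|}\le\frac mr\,x_i .$$
Since $x_i\ge0$, this proves (2).

(b) Let $B$ be a block. The sets $T\cap B$ and $T\setminus B$ meet disjoint families of blocks, so submodularity gives
$$g_j(T)\ge g_j(T\cap B)+g_j(T\setminus B). \tag{5}$$
The same inequality then holds for $g$, so each essential set lies within one block. Removing any part of a block destroys its value, so
$$g_j(T)=g_j(B)+c(B\setminus T)\qquad\text{for }\emptyset\ne T\subseteq B. \tag{6}$$
Passing from $B$ to such a $T$ preserves the differences $g^{(r)}-g$. If $g(B)\ge0$, it also gives $g(T)/|T|\ge g(B)/|B|$. Thus (4) for all blocks implies (4) for all essential sets, and (a) gives a market clearing PNE.

Conversely, let $x$ be a market clearing PNE and let $i\in B$. By (5), (6), feasibility and $x\ge0$, every $T\ni i$ satisfies
$$g_j(T)-x(T)\ge g_j(T\cap B)-x(T\cap B)\ge g_j(B)-x(B).$$
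So $s_{j,i}=g_j(B)-x(B)$, and maximality gives $g(B)=x(B)\ge0$. Now (2) yields
$$r\big(g^{(r)}(B)-g(B)\big)\le(m-r)x_i .$$
Summing over $i\in B$ gives (4) for $B$.

(c) Give every seller the same large cost $K$. Let $v_j(N)=z_j+nK$, and let $v_j(S)=0$ for $S\ne N$. Then $N$ is a single block with $g_j(N)=z_j$, so by (b) there is no market clearing PNE. A nonempty proper subset has $g_j(T)=z_j+(n-|T|)K$, which satisfies (4) for large $K$. ∎

## 6 Uniqueness of the Equilibrium

In this section all buyers are submodular and all $b_{j,i}$ are positive. Under (1), Theorem 4 gives exactly one market clearing PNE. The question is whether there are other PNE.

**Observation 11.** *In a PNE, every item has a positive margin and at least one customer. If $i\notin S_j$, then $t_{j,i}<x_i$. Hence every set demanded by $j$ is contained in $S_j$.*

*Proof.* If item $i$ has $r$ customers, then $rx_i\ge\operatorname{Rev}(t_i)>0$ by Observation 1(b,d). A further buyer with threshold at least $x_i$ would give $\operatorname{Rev}(t_i)\ge(r+1)x_i$, which is impossible. The last claim follows from Observation 1(a). ∎

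### 6.1 Submodular buyers

**Theorem 12.** *Suppose there are two submodular buyers and at most four sellers, and that $b_{1,i}<2b_{2,i}$ and $b_{2,i}<2b_{1,i}$ for all $i$. Then there is exactly one PNE, and it is market clearing.*

*Proof.* Condition (1) holds, so it suffices to show that every PNE $x$ clears the market. Let $A=N\setminus S_2$ and $B=N\setminus S_1$. These sets are disjoint by Observation 11. Put
$$X=\sum_{i\in A}(t_{2,i}-b_{2,i}),\qquad Y=\sum_{k\in B}(t_{1,k}-b_{1,k}).$$
All terms are nonnegative.

Let $i\in A$. Seller $i$ has one customer, so $x_i=t_{1,i}$ and $x_i\ge2t_{2,i}$. Buyer 1 therefore demands a set $T$ omitting $i$, and $T\subseteq S_1-i$ by Observation 11. Thus
$$x_i\le w_1(i\mid S_1-i)\le w_1(i\mid T)\le x_i,$$
so $S_1-i$ is demanded too. Submodularity and Observation 1(c) give
$$w_1(N-i)\le w_1(S_1)-x_i+\sum_{k\in B}t_{1,k},\qquad w_1(N)\ge w_1(S_1)+\sum_{k\in B}b_{1,k}.$$
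Subtracting, $b_{1,i}\ge x_i-Y$. Hence
$$Y\ge x_i-b_{1,i}>2(t_{2,i}-b_{2,i})\ge0\qquad\text{for all }i\in A.$$
Symmetrically, $X>2(t_{1,k}-b_{1,k})\ge0$ for all $k\in B$.

If either of $A,B$ is nonempty, these inequalities show that both are nonempty and that $X,Y>0$. Summing them gives $|A|Y>2X$ and $|B|X>2Y$, so $|A||B|>4$. This is impossible for disjoint subsets of at most four items. ∎

Section 4 of [6] presents a three-seller example that would contradict this theorem, but its pricing $(10,10,20)$ is not an equilibrium. There, buyer 2 values $\{1\},\{2\},\{3\},\{1,2\},\{1,3\},\{2,3\},N$ at $70,80,85,86,90,100,105$, and seller 1 earns $10$. If she charges $5.5$, buyer 2 strictly prefers $\{1,2\}$ to all other sets. Buyer 1 still buys from her because $b_{1,1}=9$, so she earns $11$.

The conclusion drawn in [6], that equilibria need not clear the market, is nevertheless true. It holds in a strong form from five sellers on.

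**Theorem 13.** *For all $m\ge2$, $n\ge5$ and positive numbers $b_{j,i}$, there is a market with submodular buyers and these net marginal values that has a PNE which is not market clearing.*

*Proof.* There are no costs. Split the buyers into groups of sizes $m_1=\lfloor m/2\rfloor$ and $m_2=\lceil m/2\rceil$. Let $A_1=\{1,2\}$, $A_2=\{3,4,5\}$ and $\bar b=\max_{j,i}b_{j,i}$. Since $m^2<6m_1m_2$, we can fix a ratio $\alpha_1/\alpha_2$ strictly between $m/(2m_1)$ and $3m_2/m$. Scale both numbers until
$$m(\bar b+\alpha_2/2)<m_1\alpha_1,\qquad m(\bar b+\alpha_1/3)<m_2\alpha_2. \tag{7}$$
For buyer $j$ in group $h$, with $h'=3-h$, let
$$v_j(S)=\sum_{i\in S}b_{j,i}+\min\Big\{\sum_{i\in A_h}(\alpha_h-b_{j,i}),\ \sum_{i\in S\cap A_h}(\alpha_h-b_{j,i})+\alpha_h\frac{|S\cap A_{h'}|}{|A_{h'}|}\Big\}.$$
The second term is a capped nonnegative additive function, so $v_j$ is monotone and submodular. The cap is reached at every set $N-i$, so the marginal values are as prescribed.

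Price the items of $A_h$ at $\alpha_h$. Each item $i>5$ is additive for every buyer, and we give it a price attaining $\operatorname{Rev}(b_{1,i},\dots,b_{m,i})$, which is a best response.

By Observation 1(d) and (7), a buyer in group $h$ has threshold at most $\bar b+\alpha_h/|A_{h'}|<\alpha_{h'}$ for the items of $A_{h'}$, and buys none of them. On the other items her valuation is additive, with value $\alpha_h$ for each item of $A_h$. She therefore buys all of $A_h$.

A seller in $A_h$ thus earns $m_h\alpha_h$. Her $m_h$ customers have thresholds at most $\alpha_h$, and the other buyers have thresholds at most $\bar b+\alpha_{h'}/|A_h|$. By (7), $\operatorname{Rev}(t_i)\le m_h\alpha_h$, so she cannot gain. ∎

### 6.2 An arbitrary number of gross substitutes buyers

We use three known facts. Gross substitutes valuations are submodular [10]. They include the assignment valuations, where $v(S)$ is the maximum weight of a matching of $S$ into a fixed set of slots [12]. They are characterized [8] by the following exchange property: for all $S,T$ and $i\in S\setminus T$,
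$$v(S)+v(T)\le\max\Big\{v(S-i)+v(T+i),\ \max_{k\in T\setminus S}\big[v(S-i+k)+v(T+i-k)\big]\Big\}. \tag{8}$$
Adding or subtracting an additive function preserves (8).

The *profile* of seller $i$ is the list $y_1\ge\dots\ge y_m>0$ of the numbers $b_{j,i}$. For $1\le r<q\le m$ and $d\ge0$, let $y[r,q,d]$ be obtained from $y$ in two steps: replace $y_l$ by $\max\{y_l,y_r+d\}$ for each $l\le r$, and replace $y_q$ by $y_q+d$. Call $y$ *fragile* if, for some such $r,q,d$,
$$\operatorname{Rev}(y[r,q,d])\le r(y_r+d).$$
In words, a monopolist facing the raised values is content to serve only $r$ buyers.

**Theorem 14.**

(a) *If all buyers have gross substitutes valuations, all $b_{j,i}$ are positive, and no seller has a fragile profile, then there is exactly one PNE, and it is market clearing.*

(b) *For every fragile profile $y$, there is a market with gross substitutes buyers in which all sellers have profile $y$ and some PNE is not market clearing.*

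*Proof.* (a) If a profile had $\operatorname{Rev}(y)=ry_r$ with $r<m$, it would be fragile with $d=0$. So (1) holds, and it remains to exclude a PNE $x$ that does not clear the market. Given such an $x$, let
$$\Delta=\max\{x_i-b_{j,i}: j\in M,\ i\in S_j\}.$$
We claim that some buyer $j$ and item $k\notin S_j$ satisfy
$$t_{j,k}\ge b_{j,k}+\Delta. \tag{9}$$
If $\Delta\le0$, any pair with $k\notin S_j$ will do. Otherwise take $(j,i)$ attaining $\Delta$, and apply (8) to $w_j$ with $S=S_j$ and $T=N-i$. The first alternative would give $x_i\le w_j(i\mid S-i)\le b_{j,i}$, contrary to $\Delta>0$. So some $k\notin S$ has $w_j(S-i+k)-w_j(S)\ge b_{j,k}-b_{j,i}$. Then
$$t_{j,k}\ge\big[w_j(S-i+k)-x(S-i)\big]-\big[w_j(S)-x(S)\big]\ge b_{j,k}+x_i-b_{j,i},$$
which is (9).

Let $y$ be the profile of seller $k$, and number the buyers so that $b_{l,k}=y_l$. Let $r$ be her number of customers, so $1\le r<m$, and let $q$ be the buyer in (9). Every customer $l$ satisfies
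$$y_q+\Delta\le t_{q,k}<x_k\le y_l+\Delta,$$
so $q>r$. Put $d=x_k-y_r$. Since $rx_k\ge\operatorname{Rev}(t_k)\ge ry_r$, we have $d\ge0$. Some customer has $y_l\le y_r$, so $d\le\Delta$.

We show that a permutation of $t_k$ dominates $y[r,q,d]$. The non-customers $l\le r$ and the customers $l'>r$ are equal in number, so we can pair them. For each pair,
$$t_{l',k}\ge x_k=\max\{y_l,x_k\},\qquad t_{l,k}\ge y_l\ge y_{l'},$$
where the equality uses $y_l\le t_{l,k}<x_k$. Also $l'\ne q$, because $q$ is not a customer. Swapping the two thresholds therefore covers both coordinates.

The remaining coordinates need no swap. A customer $l\le r$ has $t_{l,k}\ge\max\{y_l,x_k\}$, buyer $q$ has $t_{q,k}\ge y_q+d$, and every other buyer has $t_{l,k}\ge y_l$. Hence
$$\operatorname{Rev}(y[r,q,d])\le\operatorname{Rev}(t_k)\le rx_k=r(y_r+d).$$
So $y$ is fragile, a contradiction.

(b) Let $r,q,d$ witness fragility. Put $P=y_r+d$ and $\delta_l=\max\{0,P-y_l\}$ for $l\le r$, so that $\max_l\delta_l=\delta_r=d$. Create slots $1,\dots,r$, where slot $l$ has weight $\delta_l$ and accepts item $l$ or item $q$. For $S\subseteq[m]$, let $v(S)$ be $y(S)$ plus the maximum weight of a matching of $S$ into the slots.

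This is a gross substitutes valuation. All slots can be filled when any one item is missing, so its marginal values are $y$. Its singleton values are $y[r,q,d]$.

Take $m$ sellers with no costs, and give the buyers the $m$ cyclic relabelings of $v$. Price every item at $P$. The entries of $y[r,q,d]$ after the first $r$ are below $P$, since otherwise its $\operatorname{Rev}$ would be at least $(r+1)P$. On the first $r$ items, $v$ is additive with values at least $P$. Each buyer therefore purchases exactly her first $r$ items, and each seller earns $rP$. By Observation 1(d), $\operatorname{Rev}(t_i)\le\operatorname{Rev}(y[r,q,d])\le rP$. So this is a PNE, and it does not clear the market because $r<m$. ∎

**Corollary 15.** *For gross substitutes buyers with positive $b_{j,i}$, the PNE is unique and market clearing if every seller's profile satisfies*
$$y_r<\Big(1+\frac{m}{r(r+1)}\Big)y_m\qquad\text{for all }r<m.$$
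*None of these constants can be increased.*

*Proof.* Suppose $r,q,d$ witness fragility. The vector $y[r,q,d]$ has $r+1$ entries that are at least $y_m+d$. So $r(y_r+d)\ge(r+1)(y_m+d)$, that is, $d\le ry_r-(r+1)y_m$. All its entries are at least $y_m$, and therefore
$$my_m\le r(y_r+d)\le r(r+1)(y_r-y_m).$$
This contradicts the hypothesis, so Theorem 14(a) applies.

For sharpness, let the first $r$ entries of $y$ equal $1+\frac m{r(r+1)}$ and the others equal $1$. This profile satisfies the inequalities for all indices other than $r$. With $d=\frac m{r+1}-1$, the vector $y[r,m,d]$ has $r$ entries $m/r$, one entry $m/(r+1)$, and the rest $1$. Its $\operatorname{Rev}$ is $m=r(y_r+d)$, so Theorem 14(b) applies. ∎

For $m=2$ the inequality is $y_1<2y_2$. Thus Theorem 12 holds for any number of sellers when both buyers have gross substitutes valuations.

## 7 The Price of Anarchy Beyond Pure Equilibria

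When (1) fails, there may be no PNE at all [6], so we also consider randomized prices. A *coarse correlated equilibrium* is a distribution over pricings under which no seller gains in expectation by switching to a fixed price. Every mixed Nash equilibrium is one. We assume that ties are broken measurably.

**Theorem 16.** *Suppose the buyers are submodular and all $b_{j,i}\ge0$, as is always the case without costs. Then the optimal welfare $\mathrm{OPT}$ and the expected welfare $W$ of any coarse correlated equilibrium satisfy*
$$\mathrm{OPT}\le(H_m+2.41)\,W.$$

The ratio can already be $H_m$ for pure equilibria [6]. So, up to an additive constant, this answers the question of [4] for a submodular valuation drawn uniformly from $m$ types. The proof counts the buyers attracted by a deviation, as in [6], and integrates over deviations, as in smoothness arguments for auctions [14].

*Proof.* Each $w_j$ is monotone, so $\mathrm{OPT}=\sum_jw_j(N)$. Let $\mu_{j,i}=w_j(i\mid[i-1])\ge0$. These numbers sum to $\mathrm{OPT}$. At any pricing,
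$$w_j(N)-w_j(S_j)=\sum_{i\notin S_j}w_j\big(i\mid S_j\cup[i-1]\big)\le\sum_{i\in N}\min\{\mu_{j,i},t_{j,i}\},$$
by submodularity, Observation 1(c) and $t_{j,i}\ge0$.

Let $R_i$ be the expected profit of seller $i$. Deviating to margin $y>0$ shows that $\sum_j\Pr[t_{j,i}>y]\le R_i/y$. Writing $\nu_i(y)=|\{j:\mu_{j,i}>y\}|$, we obtain
$$\mathrm{OPT}-W\le\sum_i\int_0^\infty\min\{\nu_i(y),R_i/y\}\,dy .$$

Let $J=\bigcup_{r=1}^m[r-\frac23,r]$. For an integer $0\le\nu\le m$, the part of $[0,\nu]$ outside $J$ has length $\nu/3$. Hence, for $z\ge0$,
$$\min\{\nu,z\}\le\nu/3+\operatorname{length}(J\cap[0,z]).$$
Exchanging the order of integration gives
$$\int_0^\infty\operatorname{length}\big(J\cap[0,R_i/y]\big)\,dy=R_i\Lambda,\qquad\Lambda=\int_J\frac{du}u=\sum_{r=1}^m\ln\frac r{r-2/3}.$$
We have $\sum_i\int\nu_i=\mathrm{OPT}$. Also $\sum_iR_i\le W$, because the buyers' utilities are nonnegative. Thus $\mathrm{OPT}-W\le\mathrm{OPT}/3+\Lambda W$, or
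$$\mathrm{OPT}\le\tfrac32(1+\Lambda)W.$$

Finally, the terms $\ln\frac r{r-2/3}-\frac2{3r}$ are positive. By the Weierstrass product for the gamma function, their sum over all $r\ge1$ is $\ln\Gamma(\frac13)-\frac23\gamma<0.601$, where $\gamma$ is Euler's constant. So $\frac32(1+\Lambda)<H_m+2.41$. ∎

For coarse correlated equilibria, the additive constant cannot be less than $1$.

**Example 17.** Let $L\ge3$, and take $L$ teams of $k=L^2$ sellers each, with no costs. Put $\eta=1/L$, $u=L+3$ and $f(a)=\min\{1,a/(k-\eta)\}$. Buyer $j\ge2$ has $v_j(S)=|S|/j$. If $S$ contains $a_l$ items of team $l$, let
$$v_1(S)=|S|+u(k-\eta)\Big(1-\prod_{l=1}^L\big(1-f(a_l)\big)\Big).$$
A uniformly random team charges $P=1+(1-\eta)u$ per item, and all other sellers charge more than $v_1(N)$. This is a coarse correlated equilibrium, and $\mathrm{OPT}/W\to H_m+1$ as $L\to\infty$.

*Proof.* Since $f$ is nondecreasing and concave with values in $[0,1]$, the valuation $v_1$ is monotone and submodular. Buyer 1 gets utility $\eta u\min\{a,k-1\}$ from $a$ items of the chosen team, so she buys all $k$. The other buyers buy nothing. Each seller expects $P/L$.

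Buyer 1's threshold for an item of the chosen team is $P$. For any other item it is
$$1+\max_{0\le a\le k}\big[u(1-f(a))+\eta u\min\{a,k-1\}\big]-\eta u(k-1).$$
As $\eta\ge1/(k-\eta)$, the maximum is attained at $a=k-1$, and the threshold is at most $1+u/k$.

A deviation to a price $y\le1$ attracts at most $1/y$ buyers, and a higher price attracts at most one. So prices up to $1+u/k$ earn at most $1+u/k$, which is at most $P/L$ for $L\ge3$. Still higher prices sell only when the seller's own team is chosen, and earn at most $P/L$.

Finally, $W=k+u(k-\eta)$ and $\mathrm{OPT}=LkH_m+u(k-\eta)$, while $u(k-\eta)/(Lk)\to1$. ∎

## 8 Conclusion and Open Problems

Market clearing equilibria can be characterized well beyond submodular buyers. Exact conditions exist when the complementarities come from one shared supermodular valuation or from common blocks. In general the problem is NP-hard, but a sufficient condition with optimal constants remains available.

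All our results assume unlimited supply and no budgets, so the questions of [6] about those two restrictions remain open. Three further questions arise here. Is there an efficient test when the shared supermodular valuation in Theorem 4 is replaced by a member of some other natural class? Which profiles guarantee uniqueness among mixed equilibria for gross substitutes buyers? What is the best additive constant in Theorem 16? For coarse correlated equilibria it lies between $1$ and $2.41$, while for mixed Nash equilibria we do not know whether it is positive.

## A Hardness in the Case of Two Buyers

*Proof of Theorem 9.* We reduce from three-dimensional matching, which is NP-complete [11]. The input is a set of triples in $X\times Y\times Z$, where $X,Y,Z$ are disjoint sets of size $q\ge2$. The question is whether $q$ of the triples cover all elements.

Build a graph with one component for each $\xi\in X$. The component contains an edge named $\xi$. For each triple $(\xi,y,z)$, it also contains a path of two edges, labeled $y$ and $z$, that joins the endpoints of $\xi$ through a new vertex. Let $E$ be the set of labeled edges. The sellers are $N=X\cup E$, and there are no costs.

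For $T\subseteq N$, let $\rho(T)$ be the size of a largest forest in $T$, and let $\lambda(T)$ be the number of distinct labels in $T$. Set
$$g_1(T)=\rho(T)+|T\cap E|,\qquad g_2(T)=\lambda(T)+|T\cap E|.$$
Both functions are normalized, monotone and submodular. So $v_j(S)=g_j(N)-g_j(N\setminus S)$ is a normalized, monotone, supermodular valuation with marginal values $g_j$.

*A matching gives an equilibrium.* Let $F\subseteq E$ consist of the paths of a perfect matching. Set $x=2$ on $F$, $x=1$ on $E\setminus F$, and $x=0$ on $X$. Since $F$ is a forest with distinct labels, $x$ is feasible.

For $\xi\in X$, the singleton $\{\xi\}$ shows that $s_{2,\xi}=0$, and the triangle that $\xi$ forms with its path in $F$ shows that $s_{1,\xi}=0$. For $e\in E$, the set consisting of $e$ and the edge of $F$ with the same label shows that $s_{2,e}=0$. Also $s_{1,e}\le2-x_e\le x_e$. Hence (2) holds for every seller.

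*An equilibrium gives a matching.* Let $x$ be a market clearing PNE. For $\xi\in X$ we have $0\le x_\xi\le g_2(\{\xi\})=0$, so (2) forces $s_{1,\xi}=0$. The function $g_1-x$ is nonnegative and additive across components. There is therefore a set $P_\xi\subseteq E$ in the component of $\xi$ with $x(P_\xi)=g_1(P_\xi+\xi)$.

Feasibility gives $x(P_\xi)\le g_1(P_\xi)$, so $\rho(P_\xi+\xi)=\rho(P_\xi)$. Thus $P_\xi$ contains the path of some triple. In particular $\rho(P_\xi)\ge2$, with equality only if $P_\xi$ is exactly that path. For $P=\bigcup_\xi P_\xi$, the constraint of buyer 2 gives
$$2q\le\sum_{\xi\in X}\rho(P_\xi)=x(P)-|P|\le\lambda(P)\le2q.$$
So each $P_\xi$ is a single path, and together these paths carry all $2q$ labels. Their triples form a perfect matching.

*XOS buyers.* Add $K=n\max_jv_j(N)$ to the value of every nonempty set, and call the result $v_j'$. For nonempty $S$, consider the additive function that spreads $v'_j(S)$ evenly over $S$. It gives each proper subset of $S$ at most $(1-1/n)(v_j(N)+K)\le K$. It therefore lies below $v'_j$ and agrees with it at $S$, so $v'_j$ is XOS.

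The modification increases $g_j(N)$ and changes no other $g_j(T)$. Every feasible $x\ge0$ still vanishes on $X$, so $x(N)=x(E)\le g_j(E)$. Hence $x$ is feasible in the original market, and the new constraint for $N$ is never tight. The sets used in the first direction were proper subsets of $N$. Both directions of the reduction therefore remain valid. ∎
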